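# Step-Calibrated Quantum Recoverability: Linking Information Loss and Channel Activity to Recovery Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-calibrated quantum diffusion uses the Holevo information $\Delta_t$ lost in a forward step to bound the optimal common-channel recovery error $\varepsilon_t^\star$. Existing recovery theorems give $\varepsilon_t^\star=O(\sqrt{\Delta_t})$, with a coefficient that does not improve as the step becomes weaker. We strengthen these theorems for every finite-dimensional channel. The squared trace-distance error of the universal recovery map is at most an absolute constant times the information loss multiplied by a distance of the channel from reversibility. For a depolarizing step from retention $a$ to retention $b$ in dimension $d$, we obtain
$$
\frac{\Delta_t}{2\log\left(1+\frac{da}{1-a}\right)}\le\varepsilon_t^\star\le\sqrt{\frac{2(a-b)}{a(1-b)}\,\Delta_t}.
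$$
Both coefficients are optimal up to absolute constants for every $d,a,b$. The factor $1/(1-b)$ is necessary for noncommuting ensembles and can be removed for commuting ones. As a consequence, the recovery guarantee accumulated over an interior part of the path stays bounded as the grid is refined.

## 1 Introduction

A quantum diffusion model corrupts an ensemble of states through a sequence of channels and learns to undo these channels one at a time (Zhang et al., 2024; Kwun et al., 2025). A reverse step does not know which member of the ensemble it has received. Its accuracy is therefore limited by the best single channel acting on all members.

Anonymous (2026) compare the average trace error $\varepsilon_t^\star$ of that channel with the Holevo decrement $\Delta_t$. For $m$ states in dimension $d$, their two-sided recoverability theorem (Theorem 3 there) states
$$
\Delta_t\le\Omega_{d,m}(\varepsilon_t^\star),\qquad \varepsilon_t^\star\le\sqrt{1-e^{-\Delta_t}},\tag{1}
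$$
where $\Omega_{d,m}(\varepsilon)$ is of order $\varepsilon\log(1/\varepsilon)$ near zero. The theorem of Sutter et al. (2017), together with Pinsker's inequality, also gives $\varepsilon_t^\star\le\sqrt{\Delta_t/2}$. Neither upper bound uses the fact that a diffusion step is weak. Summed over $n$ steps of equal information loss on a fixed path, both grow like $\sqrt n$. Can the weakness of a step and the smallness of its information loss be used together, and what is the best resulting bound?

We show that the two effects multiply. The starting point is an exact formula for the recovery error of an observable. It pairs the information loss with an *activity*, which measures how poorly the observable can be reproduced at the channel output. We then bound the activity independently of the dimension.

The paper makes three contributions.

- **A product bound for arbitrary channels.** We prove an activity-weighted recovery inequality that contains the bound $\sqrt{\Delta/2}$ as a special case (Theorem 1). We deduce $\varepsilon^\star\le\sqrt{Cr\Delta}$, where $r$ is the least worst-case error of a decoder that restores the average state (Theorem 2).
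- **Two-sided recoverability with optimal coefficients.** For depolarizing steps we prove the bounds in the abstract (Theorem 3) and match them for every dimension and step (Theorem 4). The examples separate commuting from noncommuting ensembles.
- **Guarantees that survive grid refinement.** We bound the sum of the one-step errors over an interior part of the path independently of the number of steps (Corollary 5).

## 2 Related work

Petz (1986) characterized exact preservation of relative entropy by recoverability. Following Fawzi & Renner (2015), Junge et al. (2018) proved a fidelity bound for an explicit universal recovery channel. Sutter et al. (2017) proved a measured-relative-entropy bound for the same channel, and Buscemi et al. (2016) treated Holevo information. The closest work to our method is Yang (2026), who expresses the relative-entropy loss exactly as two boundary integrals on a complex strip. Equation (14) below is that identity in dilated form. What we add is a companion identity for the recovery error, containing a free output observable, and the estimates that exploit this freedom. The earlier trace-distance bounds have no coefficient that vanishes as the channel becomes reversible.

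Products of entropy production and dynamical activity appear in speed limits for classical Markov processes (Shiraishi et al., 2018) and open quantum systems (Funo et al., 2019; Van Vu & Saito, 2023). We take the product form and the word "activity" from this literature, which bounds the motion of a state under the forward dynamics. In the classical case, Theorem 1 reduces to the weighted Pinsker inequality that follows from $x\log x-x+1\ge3(x-1)^2/(2x+4)$ (Kemperman, 1969). The proof of Theorem 2 borrows the alignment of Kraus operators from Barnum & Knill (2002) and a unitary-averaging device from the perturbation theory of operator algebras (Christensen, 1977).

The converse in (1) rests on uniform continuity of the Holevo quantity (Shirokov, 2017). Berta et al. (2026) recently obtained the sharp continuity bound for conditional entropy. Such bounds hold for all states and necessarily contain a term of order $\varepsilon\log(1/\varepsilon)$. Our linear converse is an elementary convexity estimate that uses the noise already present before the step.

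## 3 Activity-weighted information loss and recoverability

All spaces are finite-dimensional and logarithms are natural. We write $d_{\rm tr}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. The operator norm is $\|\cdot\|$, and $\|\cdot\|_{1\to1}$ is the norm on maps induced by the trace norm. Identity tensor factors are suppressed.

Let $\mathcal N$ be a channel from $A$ to $B$, let $\sigma$ be a reference state, and put $\omega=\mathcal N(\sigma)$. We restrict $A$ and $B$ to the supports of $\sigma$ and $\omega$, so that both states are faithful. For a state $\rho$ on $A$, put
$$
\rho'=\mathcal N(\rho),\qquad \delta(\rho)=D(\rho\|\sigma)-D(\rho'\|\omega).
$$
If an ensemble $\{p_x,\rho_x\}$ has average $\sigma$, its Holevo decrement is $\Delta=\sum_xp_x\delta(\rho_x)$.

Choose Kraus operators $N_k$ and set $V=\sum_kN_k\otimes|k\rangle_E$. For $s\in\mathbb R$ and $z_s=\frac12+is$, define the isometries
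$$
U_s=\omega^{is}V\sigma^{-is}:A\to BE,\qquad P_s=\sum_k\sigma^{z_s}N_k^\dagger\omega^{-z_s}\otimes|k\rangle_{E'}:B\to AE',
$$
and the weights
$$
\alpha(s)=\frac{\pi}{2\sinh^2\pi s},\qquad \beta(s)=\frac{\pi}{2\cosh^2\pi s},\qquad w_0=2s^2\alpha,\qquad w_1=2|z_s|^2\beta.
$$
The integrals of $\beta,w_0,w_1$ over $\mathbb R$ are $1,\frac13,\frac23$. The universal recovery channel of Junge et al. (2018) is
$$
\mathcal R(Y)=\int\beta(s)\operatorname{Tr}_{E'}\big(P_sYP_s^\dagger\big)\,ds .
$$
It depends only on $(\sigma,\mathcal N)$ and satisfies $\mathcal R(\omega)=\sigma$.

For Hermitian operators $G$ on $A$ and $H$ on $B$, set
$$
\Gamma_{0,s}=U_sG-HU_s,\qquad \Gamma_{1,s}=GP_s-P_sH,
$$
and define the activity
$$
\mathcal A_\rho(G,H)=\int w_0(s)\,\|\Gamma_{0,s}\rho^{1/2}\|_2^2\,ds+\int w_1(s)\,\|\Gamma_{1,s}\rho'^{1/2}\|_2^2\,ds .
$$
It is linear in $\rho$ and independent of the choice of Kraus operators.

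**Theorem 1 (Activity-weighted recovery).** *For every state $\rho$ and all Hermitian $G,H$,*
$$
\big|\operatorname{Tr}G\big(\rho-\mathcal R\mathcal N(\rho)\big)\big|^2\le2\,\delta(\rho)\,\mathcal A_\rho(G,H).\tag{2}
$$

Since $\mathcal A_\rho(G,0)\le\|G\|^2$, the choice $H=0$ returns the known bound
$$
d_{\rm tr}\big(\rho,\mathcal R\mathcal N(\rho)\big)^2\le\delta(\rho)/2\tag{3}
$$
with no loss in the constant. To quantify the gain from a better choice of $H$, define the *correction distance*
$$
r(\sigma,\mathcal N)=\min\big\{\|\mathcal S\mathcal N-\mathrm{id}\|_{1\to1}:\ \mathcal S\text{ a channel},\ \mathcal S(\omega)=\sigma\big\}.
$$
It lies in $[0,2]$ and vanishes exactly when some channel inverts $\mathcal N$.

**Theorem 2 (Product bound for arbitrary channels).** *There is an absolute constant $C$ such that the following holds for every $(\sigma,\mathcal N)$, with $r=r(\sigma,\mathcal N)$.*

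*(i) Every ensemble with average $\sigma$ satisfies*
$$
\sum_xp_x\,d_{\rm tr}\big(\rho_x,\mathcal R\mathcal N(\rho_x)\big)\le\sqrt{C\,r\,\Delta}.\tag{4}
$$

*(ii) Every state $\rho$ satisfies*
$$
d_{\rm tr}\big(\rho,\mathcal R\mathcal N(\rho)\big)^2\le C\,\delta(\rho)\,\min\big\{r+\delta(\rho),\ \|\mathcal R\mathcal N-\mathrm{id}\|_{1\to1}\big\}.\tag{5}
$$

Using the decoders $\mathcal S$ and $\mathcal R$ separately gives an error of order $\min\{r,\sqrt\Delta\}$. Equation (4) has smaller order throughout the regime $\Delta\ll r\ll1$.

The correction distance is easy to estimate for a weak step. If $A=B$ and $\gamma\omega\le\sigma$ with $\gamma\in[0,1]$, then $\mathcal S(Y)=\gamma Y+(\operatorname{Tr}Y)(\sigma-\gamma\omega)$ is admissible. Hence
$$
r(\sigma,\mathcal N)\le\|\mathcal N-\mathrm{id}\|_{1\to1}+2(1-\gamma).\tag{6}
$$

## 4 Two-sided recoverability along depolarization

Let $\{p_x,\rho_x\}$ be a finite ensemble in dimension $d\ge2$, and let $\mathcal D_\lambda(\rho)=\lambda\rho+(1-\lambda)\mathbb I/d$. Write $\chi(\lambda)$ for the Holevo information of $\{p_x,\mathcal D_\lambda(\rho_x)\}$. Fix a step of a decreasing grid, and abbreviate $a=\lambda_{t-1}$ and $b=\lambda_t$, so that $0\le b<a\le1$. The two quantities in (1) are
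$$
\Delta_t=\chi(a)-\chi(b),\qquad \varepsilon_t^\star=\min_{\mathcal S\in{\rm CPTP}}\sum_xp_x\,d_{\rm tr}\big(\mathcal D_a(\rho_x),\mathcal S\mathcal D_b(\rho_x)\big).
$$
We compare them using the coefficients
$$
\kappa_t=\frac{a-b}{a(1-b)}=1-\frac{b/(1-b)}{a/(1-a)}\in(0,1],\qquad L(\lambda)=\log\Big(1+\frac{d\lambda}{1-\lambda}\Big),
$$
with $L(1)=\infty$. Thus $\kappa_t$ is the fraction of the signal-to-noise ratio removed by the step.

**Theorem 3 (Step-calibrated two-sided recoverability).** *For every ensemble and every step,*
$$
\frac{\Delta_t}{2L(a)}\le\varepsilon_t^\star\le\sqrt{\min\{2\kappa_t,\tfrac12\}\,\Delta_t}.\tag{7}
$$
*The universal recovery channel meets the upper bound. If the states $\rho_x$ commute, then also*
$$
\varepsilon_t^\star\le\sqrt{2(1-b/a)\,\Delta_t}.\tag{8}
$$

For a short step in the interior of the path, (7) improves the earlier upper bounds by a factor of order $\sqrt{a-b}$. For $a<1$, it also makes the converse linear in $\varepsilon_t^\star$. The next theorem shows that only the absolute constants in these coefficients can be improved.

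**Theorem 4 (Optimality for every dimension and step).** *Fix $d\ge2$ and $0\le b<a\le1$. With suprema over ensembles having $\Delta_t>0$,*
$$
\frac{\kappa_t}{48}\le\sup\frac{(\varepsilon_t^\star)^2}{\Delta_t}\le2\kappa_t,\qquad\quad \frac{L(a)}2\le\sup\frac{\Delta_t}{\varepsilon_t^\star}\le2L(a).\tag{9}
$$
*The first lower bound holds already for ensembles of two equiprobable faithful states.*

At the first step, $a=1$ and hence $\kappa_1=1$, however close $b$ is to one. Some two-state qubit ensemble then has $(\varepsilon_1^\star)^2\ge\Delta_1/49$, whereas every commuting ensemble has $(\varepsilon_1^\star)^2\le2(1-b)\Delta_1$. The same example shows that the constraint $\mathcal S(\omega)=\sigma$ cannot be dropped from the definition of $r$ in Theorem 2, because $\|\mathcal D_b-\mathrm{id}\|_{1\to1}\to0$ as $b\to1$.

## 5 Recovery along a schedule

Trace distance contracts under channels, so the error of a chain of recovery channels is at most the sum of its one-step errors. The product form controls this sum.

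**Corollary 5 (Grid-independent accumulated error).** *For any depolarizing grid and indices $u<v$ with $0<\lambda_v<\lambda_u<1$,*
$$
\sum_{t=u+1}^v\varepsilon_t^\star\le\sqrt{2\big(\chi(\lambda_u)-\chi(\lambda_v)\big)\log\frac{\lambda_u(1-\lambda_v)}{\lambda_v(1-\lambda_u)}}.\tag{10}
$$
*Suppose instead that the forward process is a quantum Markov semigroup with generator $\mathcal L$, and that the ensemble average is faithful and stationary. For any partition of a time interval of length $\tau$, with total Holevo decrement $\Delta_{\rm tot}$,*
$$
\sum_t\varepsilon_t^\star\le\sqrt{C\,\tau\,\|\mathcal L\|_{1\to1}\,\Delta_{\rm tot}}.\tag{11}
$$

Equation (11) requires no detailed-balance assumption.

## 6 Discussion and conclusion

The recovery error caused by a given information loss depends on how far the forward step is from being reversible. Theorem 2 establishes this for all finite-dimensional channels with the standard universal recovery map. Along depolarization, Theorems 3 and 4 determine the best coefficient on each side up to an absolute constant.

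The optimality statements concern the worst ensemble for each step, and the exact numerical constants remain open. The bounds in (1) remain useful for large decrements, and for the converse at $a=1$. Like (1), our results concern unrestricted channels and do not guarantee that a trained circuit attains them.

Squared trace distance cannot be replaced by log-fidelity in (5). Take a qubit with $\sigma=\mathbb I/2$, $\mathcal N=\mathcal D_{1-\eta}$ and $\rho$ pure. Then $\mathcal R=\mathcal N$, and the log-fidelity loss is of order $\eta$ as $\eta\to0$. The right side of (5) is only $O(\eta^2\log(1/\eta))$.

## References

Anonymous. Information-calibrated quantum diffusion: Linking forward information loss to reverse recoverability. Submission to ICLR 2027, 2026.

H. Barnum and E. Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. *Journal of Mathematical Physics*, 43:2097, 2002.

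M. Berta, P. Costa Rico, G. Kossmann, L. Lami, and J. A. Zeiss. Sharp continuity of quantum conditional entropy. arXiv:2607.24687, 2026.

F. Buscemi, S. Das, and M. M. Wilde. Approximate reversibility in the context of entropy gain, information gain, and complete positivity. *Physical Review A*, 93:062314, 2016.

E. Christensen. Perturbation of operator algebras. *Inventiones Mathematicae*, 43:1–13, 1977.

O. Fawzi and R. Renner. Quantum conditional mutual information and approximate Markov chains. *Communications in Mathematical Physics*, 340:575–611, 2015.

K. Funo, N. Shiraishi, and K. Saito. Speed limit for open quantum systems. *New Journal of Physics*, 21:013006, 2019.

M. Junge, R. Renner, D. Sutter, M. M. Wilde, and A. Winter. Universal recovery maps and approximate sufficiency of quantum relative entropy. *Annales Henri Poincaré*, 19:2955–2978, 2018.

J. H. B. Kemperman. On the optimum rate of transmitting information. *Annals of Mathematical Statistics*, 40:2156–2177, 1969.

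G. Kwun, B. Zhang, and Q. Zhuang. Mixed-state quantum denoising diffusion probabilistic model. *Physical Review A*, 111:032610, 2025.

D. Petz. Sufficient subalgebras and the relative entropy of states of a von Neumann algebra. *Communications in Mathematical Physics*, 105:123–131, 1986.

N. Shiraishi, K. Funo, and K. Saito. Speed limit for classical stochastic processes. *Physical Review Letters*, 121:070601, 2018.

M. E. Shirokov. Tight uniform continuity bounds for the quantum conditional mutual information, for the Holevo quantity, and for capacities of quantum channels. *Journal of Mathematical Physics*, 58:102202, 2017.

D. Sutter, M. Berta, and M. Tomamichel. Multivariate trace inequalities. *Communications in Mathematical Physics*, 352:37–58, 2017.

T. Van Vu and K. Saito. Thermodynamic unification of optimal transport: Thermodynamic uncertainty relation, minimum dissipation, and thermodynamic speed limits. *Physical Review X*, 13:011013, 2023.

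T.-H. Yang. Quantum data processing equality. arXiv:2609.33815, 2026.

B. Zhang, P. Xu, X. Chen, and Q. Zhuang. Generative quantum machine learning via denoising diffusion probabilistic models. *Physical Review Letters*, 132:100602, 2024.

## A Proofs of main results

The proofs follow the order of the main text. "The strip" means $0\le\operatorname{Re}z\le\frac12$. For operators, $\langle Y,Y'\rangle=\operatorname{Tr}Y^\dagger Y'$. Integrals without limits are over $s\in\mathbb R$.

### A.1 Activity-weighted recovery

#### A.1.1 A boundary formula

We use the boundary derivative of the Poisson formula for a strip; compare Yang (2026, Lemma III.1).

**Lemma 6 (Boundary derivative).** *Let $F$ be entire and polynomially bounded on the strip, with $F(0)=0$ and $F'(0)\in\mathbb R$. Then*
$$
F'(0)=2\int\alpha(s)\operatorname{Re}F(is)\,ds+2\int\beta(s)\operatorname{Re}F(z_s)\,ds .
$$

*Proof.* Integrate $\pi F(z)/\sin^2(\pi z)$ counterclockwise around the strip, passing to the right of $0$ along a small semicircle. The contributions from the horizontal ends vanish at infinity. The right line contributes $2i\int\beta F(z_s)$, and the left line contributes $2i\,{\rm p.v.}\!\int\alpha F(is)$. The semicircle contributes $-iF'(0)$ in the limit. These terms sum to zero. Divide by $i$ and take real parts. Since $\operatorname{Re}F(is)=O(s^2)$, the resulting integrals converge absolutely. □

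Applying the lemma to $z,z^2,\dots,z^5$ gives
$$
\int\beta=1,\quad\int\beta s^2=\tfrac1{12},\quad\int\beta s^4=\tfrac7{240},\quad\int\alpha s^2=\tfrac16,\quad\int\alpha s^4=\tfrac1{30}.
$$
Consequently,
$$
\int w_0=\tfrac13,\qquad\int w_1=\tfrac23,\qquad\int\big(w_0s^2+w_1|z_s|^2\big)=\tfrac13.\tag{12}
$$

#### A.1.2 Proof of Theorem 1

Both sides of (2) are continuous in $\rho$, so assume that $\rho$ is faithful. Then $\rho'$ is faithful as well. Introduce the following operators, each of Hilbert–Schmidt norm one:
$$
u_s=U_s\rho^{1/2},\qquad v_s=\rho'^{\,is}V\rho^{1/2-is},\qquad \xi_s=P_s\rho'^{\,z_s},\qquad \zeta_s=\sum_k\rho^{z_s}N_k^\dagger\otimes|k\rangle .
$$
For Hermitian $Y$ on $A$ and $Y'$ on $B$, let
$$
f_{Y,Y'}(z)=\sum_k\operatorname{Tr}\big[N_k\,\rho^{1-z}\,Y\,\sigma^zN_k^\dagger\,\omega^{-z}\,Y'\rho'^{\,z}\big].
$$
This function is entire and bounded on the strip. By cyclicity of the trace and $1-z_s=\bar z_s$,
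$$
f_{Y,Y'}(is)=\langle Y'U_sY\rho^{1/2},v_s\rangle,\qquad f_{Y,Y'}(z_s)=\langle\zeta_s,YP_sY'\rho'^{\,z_s}\rangle.\tag{13}
$$

We have $f_{\mathbb I,\mathbb I}(0)=1$ and $f_{\mathbb I,\mathbb I}'(0)=-\delta(\rho)$. Lemma 6 applied to $1-f_{\mathbb I,\mathbb I}$ gives the identity of Yang (2026, Theorem II.1):
$$
\delta(\rho)=\int\alpha\,\|v_s-u_s\|_2^2+\int\beta\,\|\zeta_s-\xi_s\|_2^2.\tag{14}
$$

Now put $g=f_{G,\mathbb I}-f_{\mathbb I,H}$. The number $g(0)=\operatorname{Tr}\rho G-\operatorname{Tr}\rho'H$ is real, and (13) gives
$$
\begin{aligned}
g(is)&=\operatorname{Tr}\rho\,(G-U_s^\dagger HU_s)+\langle\Gamma_{0,s}\rho^{1/2},v_s-u_s\rangle,\\
g(z_s)&=\operatorname{Tr}\rho'(P_s^\dagger GP_s-H)+\langle\zeta_s-\xi_s,\Gamma_{1,s}\rho'^{\,z_s}\rangle .
\end{aligned}
$$
The first term on each right side is real. Apply Lemma 6 to $F(z)=zg(z)$. The real term in $g(is)$ contributes nothing. Since $2\operatorname{Re}z_s=1$, the real term in $g(z_s)$ contributes $\operatorname{Tr}G\mathcal R(\rho')-\operatorname{Tr}\rho'H$. Subtracting this from $F'(0)=g(0)$ yields
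$$
\operatorname{Tr}G\big(\rho-\mathcal R(\rho')\big)=2\operatorname{Re}\int\Big[is\,\alpha\,\langle\Gamma_{0,s}\rho^{1/2},v_s-u_s\rangle+z_s\,\beta\,\langle\zeta_s-\xi_s,\Gamma_{1,s}\rho'^{\,z_s}\rangle\Big].
$$
By Cauchy–Schwarz and (14), the right side has modulus at most $2\sqrt{\delta(\rho)}\sqrt{\mathcal A_\rho(G,H)/2}$. This proves (2). □

### A.2 The product bound for arbitrary channels

In this subsection $C$ denotes an absolute constant that may change from line to line. If $r=0$, data processing gives $\delta(\rho)=0$ for all $\rho$, and (3) proves the theorem. Assume that $r>0$, and let $\mathcal S$ attain the minimum defining $r$.

We construct from $\mathcal S$ an analytic family of contractions and show that it is nearly constant. Its value in the middle of the strip then approximately intertwines $G$ with $H=\mathcal R^\dagger(G)$.

#### A.2.1 An analytic family of contractions

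**Lemma 7 (Aligned Kraus operators).** *There are Kraus operators $N_k$ for $\mathcal N$, contractions $S_k:B\to A$, and a strictly positive probability vector $(q_k)$ such that*
$$
\sum_kS_k\omega S_k^\dagger\le\sigma,\qquad \|K-\mathbb I\|\le r,\quad\text{where }K=\sum_k\sqrt{q_k}\,S_kN_k .
$$

*Proof.* Take Kraus lists $(S'_j)$ for $\mathcal S$ and $(N_k)$ for $\mathcal N$, padded with zeros to equal length. The channel $\mathcal T=\mathcal S\mathcal N$ has Kraus operators $T_{jk}=S'_jN_k$. Define $K$ by the Haar average
$$
K^\dagger=\int\mathcal T^\dagger(O)\,O^\dagger\,dO
$$
over unitaries on $A$. Duality of the trace and operator norms gives $\|K-\mathbb I\|\le r$. Evaluating the average gives
$$
K=\sum_{j,k}c_{jk}T_{jk},\qquad c_{jk}=\overline{\operatorname{Tr}T_{jk}}\,/\dim A .
$$
By Cauchy–Schwarz, $\sum|c_{jk}|^2\le1$. Equality would force every $T_{jk}$ to be scalar, hence $\mathcal T=\mathrm{id}$, which is excluded.

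Rotate the two Kraus lists by the unitaries in a singular value decomposition of $(c_{jk})$. Then $K=\sum_kc_kS'_kN_k$, with $c_k\ge0$ and $\sum c_k^2<1$. Choose a probability vector with $q_k>c_k^2$ and set $S_k=c_kq_k^{-1/2}S'_k$. These are contractions, and $\sum S_k\omega S_k^\dagger\le\mathcal S(\omega)=\sigma$. □

Use this Kraus list from now on. Let $q$ be the diagonal operator on $E$ with entries $q_k$, put $Q=\omega\otimes q^{-1}$, and define
$$
J(z)=Q^{-z}V\sigma^z=\sum_kq_k^z\,\omega^{-z}N_k\sigma^z\otimes|k\rangle,\qquad J_*=J(\tfrac14).
$$
We will use the Poisson formula for bounded harmonic functions that are continuous on the strip:
$$
h(\tfrac14+iy)=\int\frac{h(is)+h(z_s)}{\cosh2\pi(s-y)}\,ds.\tag{15}
$$

**Lemma 8 (Near-isometry).** *The operator $J(z)$ is a contraction throughout the strip, and $1-\|J_*\psi\|^2\le10r$ for every unit vector $\psi$.*

*Proof.* Define
$$
W(z)=\sum_kq_k^{1/2-z}\sigma^{-z}S_k\,\omega^z\otimes\langle k|,\qquad\text{so that}\qquad W(z)J(z)=\sigma^{-z}K\sigma^z .
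$$
On $\operatorname{Re}z=0$, the operator $J$ is an isometry and $\|W\|^2\le\sum q_k\|S_k\|^2\le1$. On $\operatorname{Re}z=\frac12$, the inequality $N_k\sigma N_k^\dagger\le\omega$ gives $\|J\|^2\le\sum q_k=1$, and Lemma 7 gives $WW^\dagger\le\mathbb I$. Both families are analytic and bounded on the strip. By the maximum principle, both are contractions there.

Let $F(z)=\langle\psi,(\mathbb I-\sigma^{-z}K\sigma^z)\psi\rangle$. Then $\operatorname{Re}F\ge0$ on the strip and $|F(is)|\le r$. The function $F(z)/(1-(z-\frac12)^2)$ has no pole in the strip, so shifting the contour gives
$$
\Big|\int\frac{F(z_s)}{1+s^2}\,ds\Big|=\Big|\int\frac{F(is)}{\frac34+s^2+is}\,ds\Big|\le\frac{2\pi r}{\sqrt3}.
$$
Since $\cosh2\pi s\ge1+s^2$, (15) implies $\operatorname{Re}F(\frac14)\le r/2+2\pi r/\sqrt3\le5r$. Hence
$$
\|J_*\psi\|\ge\operatorname{Re}\langle\psi,W(\tfrac14)J_*\psi\rangle\ge1-5r,
$$
which proves the claim. □

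#### A.2.2 Near-constancy on the boundary

For a unit vector $\psi$, put $h_\psi(z)=1-\operatorname{Re}\langle J_*\psi,J(z)\psi\rangle$. This function is bounded and harmonic on the strip. It satisfies
$$
2h_\psi(z)=\|(J(z)-J_*)\psi\|^2+\big(1-\|J(z)\psi\|^2\big)+\big(1-\|J_*\psi\|^2\big),\tag{16}
$$
where all three terms are nonnegative.

**Lemma 9 (Boundary estimates).** *For every unit vector $\psi$,*
$$
\int e^{-|s|}\big[h_\psi(is)+h_\psi(z_s)\big]\,ds\le Cr.\tag{17}
$$
*Moreover,*
$$
\|(V-J_*)\sigma^{1/2}\|_2^2\le Cr.\tag{18}
$$

*Proof.* Lemma 8 gives $h_\psi(\frac14)\le10r$. By Harnack's inequality, $h_\psi\le Cr$ on the fixed compact interior set $\{\frac18\}\cup\{\frac14+iy:|y|\le1\}$. This holds for every $\psi$, so (16) gives $\|J(\frac14+iy)-J_*\|\le C\sqrt r$ for $|y|\le1$.

The identity $J(z+iy)=Q^{-iy}J(z)\sigma^{iy}$ and the triangle inequality extend this to
$$
\|J(\tfrac14+iy)-J_*\|\le C(1+|y|)\sqrt r\qquad(y\in\mathbb R).
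$$
The same identity and Lemma 8 give $1-\|J(\frac14+iy)\psi\|^2\le10r$. Thus (16) yields $h_\psi(\frac14+iy)\le C(1+y^2)r$. By (15) and nonnegativity,
$$
\int_y^{y+1}\big[h_\psi(is)+h_\psi(z_s)\big]\,ds\le C(1+y^2)r .
$$
Multiplying by $e^{-|y|}$ and summing over integers $y$ proves (17).

For (18), cyclicity of the trace and (16) at $z=\frac18$ give
$$
\operatorname{Tr}\sigma J_*^\dagger V=\operatorname{Tr}\sigma^{5/4}V^\dagger Q^{-1/4}V=\operatorname{Tr}\sigma J(\tfrac18)^\dagger J(\tfrac18)\ge1-Cr .
$$
Expanding the square in (18) finishes the proof. □

#### A.2.3 The activity estimate

**Lemma 10 (Small activity).** *Let $G$ be Hermitian with $\|G\|\le1$, and let $H=\mathcal R^\dagger(G)=\int\beta P_s^\dagger GP_s$. If $\Phi:A\to BE$ satisfies $\operatorname{Tr}_E\Phi\Phi^\dagger=\rho'$, then*
$$
\mathcal A_\rho(G,H)\le Cr+C\,\|\Phi-J_*\rho^{1/2}\|_2^2 .
$$

*Proof.* The unit vector $e_s=\sum_kq_k^{\bar z_s}|k\rangle_{E'}|k\rangle_E$ satisfies
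$$
(\mathbb I_A\otimes\langle e_s|)(P_s\otimes\mathbb I_E)=J(\bar z_s)^\dagger .
$$
Define operators $Y_{0,s}$ and $Y_{1,s}$ by
$$
Y_{0,s}\psi=(J(-is)-J_*)\psi,\qquad Y_{1,s}\psi=P_sJ_*\psi-\psi\otimes e_s .
$$
For a unit vector $\psi$, expanding the squares gives $\|Y_{0,s}\psi\|^2\le2h_\psi(-is)$ and $\|Y_{1,s}\psi\|^2\le2h_\psi(\bar z_s)$. By (17) and homogeneity, every vector $\psi$ satisfies
$$
\int e^{-|s|}\big(\|Y_{0,s}\psi\|^2+\|Y_{1,s}\psi\|^2\big)\,ds\le Cr\|\psi\|^2.\tag{19}
$$
Each of the weights $\beta,w_0,w_1$ is at most $Ce^{-|s|}$.

The map $\psi\mapsto\psi\otimes e_s$ intertwines $G$ exactly, so
$$
GP_sJ_*-P_sJ_*G=GY_{1,s}-Y_{1,s}G .
$$
Multiply by $\beta P_s^\dagger$ and integrate to obtain
$$
\Xi:=HJ_*-J_*G=\int\beta\,P_s^\dagger\big(GY_{1,s}-Y_{1,s}G\big).
$$
Cauchy–Schwarz and (19), applied to $\psi$ and $G\psi$, show that $\|\Xi\|\le C\sqrt r$.

We have $U_s=q^{is}J(-is)$, and $q$ commutes with $H$. Therefore
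$$
q^{-is}\Gamma_{0,s}=Y_{0,s}G-HY_{0,s}-\Xi,\qquad \Gamma_{1,s}J_*=GY_{1,s}-Y_{1,s}G-P_s\Xi .
$$
Use (19) and $\|H\|\le1$, and sum over a spectral decomposition of $\rho$. This gives
$$
\int w_0\|\Gamma_{0,s}\rho^{1/2}\|_2^2+\int w_1\|\Gamma_{1,s}J_*\rho^{1/2}\|_2^2\le Cr .
$$
Finally, $\|\Gamma_{1,s}\|\le2$, so
$$
\|\Gamma_{1,s}\rho'^{1/2}\|_2=\|\Gamma_{1,s}\Phi\|_2\le\|\Gamma_{1,s}J_*\rho^{1/2}\|_2+2\|\Phi-J_*\rho^{1/2}\|_2 .
$$
The last two displays prove the lemma. □

#### A.2.4 Proof of Theorem 2

For (i), let $G_x$ be the sign of $\rho_x-\mathcal R\mathcal N(\rho_x)$, and put $\mathcal A_x=\mathcal A_{\rho_x}(G_x,\mathcal R^\dagger(G_x))$. Lemma 10 with $\Phi=V\rho_x^{1/2}$, followed by (18), gives
$$
\sum_xp_x\mathcal A_x\le Cr+C\|(V-J_*)\sigma^{1/2}\|_2^2\le Cr .
$$
Theorem 1 and Cauchy–Schwarz now give
$$
2\sum_xp_x\,d_{\rm tr}\big(\rho_x,\mathcal R\mathcal N(\rho_x)\big)\le\sum_xp_x\sqrt{2\delta(\rho_x)\mathcal A_x}\le\sqrt{Cr\Delta}.
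$$

For (ii), assume by continuity that $\rho$ is faithful. For each $s$, the operator $\Phi=q^{-is}v_s$ is admissible in Lemma 10, and
$$
\|\Phi-J_*\rho^{1/2}\|_2\le\|v_s-u_s\|_2+\|Y_{0,s}\rho^{1/2}\|_2 .
$$
Average the square over $s\in[0,1]$, where $\alpha$ is bounded below. Equations (14) and (19) give $\mathcal A_\rho(G,\mathcal R^\dagger(G))\le C(r+\delta(\rho))$ for every Hermitian contraction $G$. Theorem 1 then proves the first bound in (5).

For the second, put $r'=\|\mathcal R\mathcal N-\mathrm{id}\|_{1\to1}$. Since $\mathcal R(\omega)=\sigma$, we have $r\le r'$. If $\delta(\rho)\le r'$, the first bound suffices. Otherwise, the squared error is at most $r'^2\le r'\delta(\rho)$. □

### A.3 Two-sided recoverability along depolarization

Write $\kappa=\kappa_t$ and $\eta=1-b/a\le\kappa$. Apply Section 3 to the states $\mathcal D_a(\rho_x)$, their average $\sigma$, and the channel $\mathcal N=\mathcal D_{1-\eta}$.

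#### A.3.1 Proof of the upper bound

We show that every state $\rho$ supported on $\operatorname{supp}\sigma$ satisfies
$$
d_{\rm tr}\big(\rho,\mathcal R\mathcal N(\rho)\big)^2\le2\kappa\,\delta(\rho).\tag{20}
$$
Together with (3) and Jensen's inequality, this gives the upper bound in (7). For $\kappa\ge\frac14$, (20) follows from (3). Assume therefore that $\kappa<\frac14$. Then $0<b<a<1$, and $\sigma$ is faithful.

The states $\sigma$ and $\omega=(1-\eta)\sigma+\eta\mathbb I/d$ commute. Put $M=(1-\eta)\sigma\omega^{-1}$. Since $\omega\ge(1-b)\mathbb I/d$,
$$
0\le\mathbb I-M=\frac\eta d\,\omega^{-1}\le\kappa\,\mathbb I.\tag{21}
$$
Choose a Kraus list beginning with $N_0=\sqrt{1-\eta}\,\mathbb I$. Up to scalar phases, the zeroth components of $P_s$ and $U_s$ are $M^{z_s}$ and $\sqrt{1-\eta}\,M^{-is}$. Since $P_s$ and $U_s$ are isometries, their remaining components form operators $\widetilde P_s$ and $\widetilde U_s$ with
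$$
\widetilde P_s^\dagger\widetilde P_s=\mathbb I-M,\qquad \widetilde U_s^\dagger\widetilde U_s=\eta\,\mathbb I.\tag{22}
$$

Let $G$ be the sign of $\rho-\mathcal R\mathcal N(\rho)$, taken to be $+1$ on its kernel, so that $G^2=\mathbb I$. Put $\ell=-\log(1-\kappa)\le4\kappa/3$. The spectrum of $\log M$ lies in $[-\ell,0]$. For $\operatorname{Re}z\ge0$ we therefore have
$$
\|[G,M^z]\|\le2\,\|M^z-e^{-z\ell/2}\,\mathbb I\|\le|z|\ell .
$$
With $H=G$, (21) and (22) give
$$
\|\Gamma_{0,s}\|^2\le s^2\ell^2+4\eta,\qquad\|\Gamma_{1,s}\|^2\le|z_s|^2\ell^2+4\kappa .
$$
By (12),
$$
A_1:=\mathcal A_\rho(G,G)\le4\kappa+\ell^2/3\le4\kappa+\kappa^2<2 .
$$

We now rescale $H$. Since $G^2=\mathbb I$ and $\int(w_0+w_1)=1$, expanding the squares gives
$$
\mathcal A_\rho(G,\mu G)=(1-\mu)^2+\mu A_1\qquad(\mu\in\mathbb R).
$$
At $\mu=1-A_1/2$, this equals $A_1-A_1^2/4$. That expression is increasing in $A_1$ on $[0,2]$, so it is at most $4\kappa+\kappa^2-4\kappa^2\le4\kappa$. Theorem 1 now gives (20). □

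#### A.3.2 Proof of the commuting bound

The case $b=0$ follows from (3). The quantities $\varepsilon_t^\star$ and $\Delta_t$ are continuous in $a$, so we may assume $0<b<a<1$. Equations (21) and (22) hold throughout this range.

Fix a common eigenbasis of the ensemble. Both $\mathcal N$ and $\mathcal R$ preserve diagonal matrices. For $\rho=\mathcal D_a(\rho_x)$, the sign operator $G_x$ is therefore diagonal and commutes with $M$. With $H=G_x$, the zeroth components of $\Gamma_{0,s}$ and $\Gamma_{1,s}$ vanish. Equation (22) gives
$$
\mathcal A_\rho(G_x,G_x)\le\tfrac43\eta+\tfrac83\operatorname{Tr}\rho'(\mathbb I-M).
$$
Since $\operatorname{Tr}\omega(\mathbb I-M)=\eta$, the right side has ensemble average $4\eta$. Theorem 1 and Cauchy–Schwarz give $2\varepsilon_t^\star\le\sqrt{8\eta\Delta_t}$, which is (8). □

#### A.3.3 Proof of the lower bound

Assume $a<1$, since otherwise the claim is trivial. Let $\mathcal S$ be optimal and put $\widehat\rho_x=\mathcal S\mathcal D_b(\rho_x)$. At fixed prior, Holevo information is convex in the tuple of states, by joint convexity of relative entropy. It is differentiable at faithful states. Data processing and the tangent inequality give
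$$
\chi(b)\ge\chi(\{p_x,\widehat\rho_x\})\ge\chi(a)+\sum_xp_x\operatorname{Tr}\big[(\widehat\rho_x-\mathcal D_a(\rho_x))(\log\mathcal D_a(\rho_x)-\log\sigma)\big].
$$
The spectra of $\mathcal D_a(\rho_x)$ and $\sigma$ lie in $[(1-a)/d,\ a+(1-a)/d]$. Hence $\|\log\mathcal D_a(\rho_x)-\log\sigma\|\le L(a)$. Hölder's inequality gives $\Delta_t\le2L(a)\varepsilon_t^\star$, completing the proof of Theorem 3. □

### A.4 Optimality of the coefficients

The upper bounds in (9) follow from Theorem 3. We construct ensembles for the two lower bounds.

#### A.4.1 A noncommuting two-state construction

Let $\mathsf X$ and $\mathsf Z$ be direct sums of $\lfloor d/2\rfloor$ copies of the corresponding Pauli matrices, with one extra zero block if $d$ is odd. Put
$$
\nu=\frac{2\lfloor d/2\rfloor}{d}\ge\frac23,\qquad h=\frac{\mathsf X}{d},\qquad\sigma_\lambda=\frac{\mathbb I+\lambda b\,\mathsf Z}{d}.
$$
For small $\theta>0$, take the equiprobable faithful states $\rho_\pm=\sigma_1\pm\theta h$. Then $\mathcal D_\lambda(\rho_\pm)=\sigma_\lambda\pm\lambda\theta h$.

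**Information loss.** Let
$$
\phi(y)=\tfrac12\big[(1+y)\log(1+y)+(1-y)\log(1-y)\big]=\sum_{n\ge1}\frac{y^{2n}}{2n(2n-1)}.
$$
Diagonalizing each block gives $\chi(\lambda)=\nu\big[\phi(\lambda\sqrt{b^2+\theta^2})-\phi(\lambda b)\big]$. Since $a^{2n}-b^{2n}\le n(a^2-b^2)$,
$$
0<\lim_{\theta\to0}\frac{\Delta_t}{\theta^2}=\frac\nu2\sum_{n\ge1}\frac{(a^{2n}-b^{2n})\,b^{2n-2}}{2n-1}\le\frac\nu2\,\frac{a^2-b^2}{1-b^2}.\tag{23}
$$

**Recovery error.** Let $\mathcal S_\theta$ be an optimal recovery channel. The triangle inequality, applied to the sum and the difference of the two error operators, gives
$$
\varepsilon_t^\star\ge d_{\rm tr}\big(\sigma_a,\mathcal S_\theta(\sigma_b)\big),\qquad \varepsilon_t^\star\ge\frac\theta2\,\|ah-b\,\mathcal S_\theta(h)\|_1 .
$$
The constant channel with output $\sigma_a$ shows that $\varepsilon_t^\star=O(\theta)$. By compactness, we can choose a sequence $\theta\to0$ that realizes $\liminf\varepsilon_t^\star/\theta$ and along which $\mathcal S_\theta$ converges to a channel $\mathcal S_0$. Then $\mathcal S_0(\sigma_b)=\sigma_a$. Testing against $\mathsf X$ gives
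$$
\liminf_{\theta\to0}\frac{\varepsilon_t^\star}{\theta}\ge\frac12\big(a\nu-b\operatorname{Tr}\mathsf X\,\mathcal S_0(h)\big).\tag{24}
$$

On Hermitian matrices, use the inner product $(Y,Y')_\lambda=\operatorname{Re}\operatorname{Tr}Y\sigma_\lambda^{-1}Y'$. Since $\mathsf X$ and $\mathsf Z$ anticommute,
$$
(h,Y)_\lambda=\frac{\operatorname{Tr}\mathsf XY}{1-\lambda^2b^2},\qquad(h,h)_\lambda=\frac{\nu}{1-\lambda^2b^2}.
$$
Apply $\mathcal S_0$ entrywise to the positive block matrix
$$
\begin{pmatrix}\sigma_b&h\\h&h\sigma_b^{-1}h\end{pmatrix}.
$$
Taking the trace of the Schur complement gives the standard monotonicity inequality $(\mathcal S_0(h),\mathcal S_0(h))_a\le(h,h)_b$. Cauchy–Schwarz therefore yields
$$
\operatorname{Tr}\mathsf X\,\mathcal S_0(h)\le\nu\sqrt y,\qquad y:=\frac{1-a^2b^2}{1-b^4}\le1 .
$$
Because $a^2-b^2y=(a^2-b^2)/(1-b^4)$, we have $a-b\sqrt y\ge(a-b)/(1-b^4)$. Substituting in (24) and using (23),
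$$
\liminf_{\theta\to0}\frac{(\varepsilon_t^\star)^2}{\Delta_t}\ge\frac{\nu\,(a-b)}{2(a+b)(1-b^2)(1+b^2)^2}\ge\frac{\nu\kappa_t}{32}\ge\frac{\kappa_t}{48}.
$$
This is the first lower bound in (9). □

#### A.4.2 Two commuting constructions

Let $\Lambda=\sup\Delta_t/\varepsilon_t^\star$. First take the uniform ensemble on an orthonormal basis, which is also a benchmark in Anonymous (2026). It has $\chi'(\lambda)=(1-1/d)L(\lambda)$, and the identity channel recovers it with error $(a-b)(1-1/d)$. Since $L$ is increasing,
$$
\Lambda\ge L(b).\tag{25}
$$

Next take orthogonal pure states $\rho_1,\rho_2$ with probabilities $1-p$ and $p$. Put $c=(a-b)/(1-b)$. The channel $Y\mapsto(1-c)Y+c\,(\operatorname{Tr}Y)\rho_1$ sends $\mathcal D_b(\rho_x)$ to $\mathcal D_a(\rho_x)+c(\rho_1-\rho_x)$. Hence $\varepsilon_t^\star\le pc$. For $\lambda<1$,
$$
\lim_{p\to0}\frac{\chi(\lambda)}p=D\big(\mathcal D_\lambda(\rho_2)\,\|\,\mathcal D_\lambda(\rho_1)\big)=\lambda L(\lambda),
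$$
whereas $\chi(1)/p\to\infty$. Thus $\Lambda=\infty$ if $a=1$. If $a<1$, then $c\le1$ gives
$$
\Lambda\ge\frac{(a-b)L(a)+b\,(L(a)-L(b))}{c}\ge L(a)-bL(b).
$$
Adding (25) gives $2\Lambda\ge L(a)$. This completes the proof of Theorem 4. □

### A.5 Proof of the accumulated-error bounds

Theorem 3 and Cauchy–Schwarz give
$$
\sum_t\varepsilon_t^\star\le\Big(2\sum_t\kappa_t\Big)^{1/2}\Big(\sum_t\Delta_t\Big)^{1/2}.
$$
The decrements telescope. So do the upper bounds
$$
\kappa_t\le-\log(1-\kappa_t)=\log\frac{\lambda_{t-1}}{1-\lambda_{t-1}}-\log\frac{\lambda_t}{1-\lambda_t}.
$$
This proves (10).

For a semigroup step of duration $\tau_t$, stationarity allows $\gamma=1$ in (6). Channels have induced trace norm one, so
$$
r(\sigma,e^{\tau_t\mathcal L})\le\Big\|\int_0^{\tau_t}e^{y\mathcal L}\mathcal L\,dy\Big\|_{1\to1}\le\tau_t\|\mathcal L\|_{1\to1}.
$$
Theorem 2(i) and Cauchy–Schwarz give (11). □
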